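# A Short Convergence Proof for Simple Policy Gradient in Finite-Horizon LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Hu proved that policy gradient over a single stationary feedback matrix solves the finite-horizon linear-quadratic (LQ) problem up to an $O(H^{-1})$ error, at a linear rate that does not depend on the horizon $H$. We give a short proof of their theorem in both its known-model and model-free forms, with explicit polynomial constants. Two arguments replace most of the original analysis. First, the costs remain bounded when the feedback matrix moves in a small complex ball, so Cauchy's inequality supplies every required perturbation estimate at once. Second, the optimal time-varying cost is bounded from below by summing the Bellman inequality up to the last stage that costs less than the optimal average. The proof needs no Riccati recursion, finite-horizon gradient formula, or covariance perturbation bound.

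## 1 Introduction

The linear-quadratic regulator (LQR) is a standard test case for policy optimization. Its cost is not convex in the feedback matrix, but it is gradient dominated, and gradient descent converges globally in the infinite-horizon problem [5]. Convergence persists when gradients are estimated from rollouts or are otherwise inexact [2, 11, 13, 17]. Over a finite horizon, the corresponding theory optimizes one feedback matrix per time step [9].

Chen and Hu [3] showed that a single matrix is enough when the horizon is long. They run gradient descent on the finite-horizon cost of a stationary linear policy, which they call a *simple policy*, and compare the result with the best time-varying policy. Their Theorems 4.1 and 4.3 give linear convergence up to an $O(H^{-1})$ error, with a known and an unknown model respectively. Their strategy, which we keep, is to regard the iteration as inexact gradient descent on the infinite-horizon average cost.

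In [3], this strategy is carried out through several separate estimates. The optimal values are compared using the geometric convergence of the Riccati recursion [8]. The gradients are computed and compared term by term. The descent step uses a covariance perturbation bound from [5]. The model-free case adds a perturbation analysis that is uniform in $H$, together with the Hanson–Wright inequality. General results on inexact descent, such as [2, Theorem 2], cover only the descent step, and their hypotheses are verified there through the perturbation lemmas of [5].

We therefore ask: *can the full theorem be proved without these calculations?* The answer is yes, for two reasons.

The first is that the average cost $C$, the finite-horizon cost $C_H$, and the scaled difference $H(C_H-C)$ are weighted sums of the same geometrically decaying polynomials. The decay holds for complex feedback matrices as well. One bound on these sums, followed by Cauchy's inequality, controls the cost error, the gradient error, the descent step, and the bias of the zeroth-order estimator. Cauchy's inequality is a traditional tool of analytic perturbation theory [10], and LQR costs are known to be real analytic [1, 16]. In [16], analyticity and compactness give the existence of a smoothness constant. Here an explicit complex neighborhood gives constants that are polynomial and uniform in $H$.

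The second is that the Bellman inequality need not be summed to the end of the horizon, where the state may be large. We stop at the last stage whose expected cost is below the optimal average cost. The state is bounded in mean square there, and later stages only help. Related ideas appear in the dissipativity approach to turnpike properties [15], and in relaxed dynamic programming and predictive control [7, 12], where the value function is controlled by the stage cost.

The other ingredients are known, and we prove them in the form needed: gradient domination [5], the passage from bounded cost to quantitative stability [4, Lemma 18], and inexact descent [2]. Beyond elementary facts on Lyapunov equations, the known-model proof quotes only Cauchy's inequality. The model-free proof also quotes Bernstein's inequality for random vectors.

**Organization.** Section 2 fixes the model and derives two classical inequalities. Section 3 contains the two arguments just described. Section 4 deduces the convergence theorems, and Section 5 concludes. Appendix A treats the sampling error of the model-free method.

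**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The smallest eigenvalue of $X\succ0$ is $\lambda_X$. For a complex matrix, $\top$ denotes the transpose without conjugation.

## 2 Problem set-up

Consider the system
$$x_{h+1}=Ax_h+Bu_h+w_h,\qquad x_h\in\mathbb R^d,\quad u_h\in\mathbb R^k .$$
A Markov policy $u_h=\pi_h(x_h)$ has time-average cost
$$J_H(\pi):=\frac1H\sum_{h=0}^{H-1}\mathbb E\big[x_h^\top Qx_h+u_h^\top Ru_h\big],$$
and $C_H^\star:=\inf_\pi J_H(\pi)$. The cost of the simple policy $u_h=-Kx_h$ is denoted by $C_H(K)$. It is a polynomial in $K$. Put
$$A_K:=A-BK,\qquad M_K:=Q+K^\top RK .$$
Let $\mathcal K$ be the open set of *stabilizing* $K\in\mathbb R^{k\times d}$, those for which $A_K$ has spectral radius less than one.

**Assumption 2.1.** *The noises $w_h$ are i.i.d., centered, and independent of $x_0$. The moments $W:=\mathbb E[w_hw_h^\top]$ and $\Sigma_0:=\mathbb E[x_0x_0^\top]$ are finite. The matrices $Q,R,W$ are positive definite, and $K_0\in\mathcal K$ is given.*

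These are the hypotheses of [3, Theorem 4.1], since the stabilizability and detectability conditions listed there follow from them. They are in force throughout.

For $K\in\mathcal K$, let $P_K\succeq M_K$ and $\Sigma_K\succeq W$ be the unique solutions of
$$P_K=M_K+A_K^\top P_KA_K,\qquad \Sigma_K=W+A_K\Sigma_KA_K^\top. \tag{2.1}$$
They solve nonsingular linear systems and so depend smoothly on $K$. Since $\mathbb E[x_hx_h^\top]\to\Sigma_K$, the average cost is
$$C(K):=\lim_{H\to\infty}C_H(K)=\operatorname{Tr}(M_K\Sigma_K)=\operatorname{Tr}(P_KW).$$
Set
$$C_0:=C(K_0),\qquad \mathcal K_0:=\{K\in\mathcal K: C(K)\le 2C_0\},\qquad \kappa:=\frac{2C_0}{\lambda_Q\lambda_W}.$$
From $\lambda_W\|P_K\|\le C(K)$ we obtain
$$\lambda_QI\preceq M_K\preceq P_K\preceq\kappa\lambda_QI\preceq\kappa Q,\qquad K\in\mathcal K_0. \tag{2.2}$$
In particular, $\kappa\ge1$.

The infimum $C^\star$ of $C$ over $\mathcal K$ is attained. Indeed, by (2.2) the pairs $(K,P_K)$ along a minimizing sequence have a limit point $(K^\star,P^\star)$. This pair solves the first equation of (2.1) with $P^\star\succ0$, so $K^\star\in\mathcal K$ by Lyapunov's criterion, and $C(K^\star)=C^\star$. Define
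$$\mu:=\frac{\lambda_W^2\lambda_R}{\|\Sigma_{K^\star}\|}.$$

Both inequalities in the next lemma come from one completion of squares, as in [5].

**Lemma 2.1 (Gradient domination and Bellman inequality).** *For all $K\in\mathcal K$, $x\in\mathbb R^d$ and $u\in\mathbb R^k$,*
$$\|\nabla C(K)\|_F^2\ge4\mu\,\big(C(K)-C^\star\big), \tag{2.3}$$
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P^\star(Ax+Bu)\ge x^\top P^\star x. \tag{2.4}$$

*Proof.* Let $E:=RK-B^\top P_KA_K$ and $S:=R+B^\top P_KB\succeq\lambda_RI$. Writing $u=-Kx-y$ and using (2.1), we find
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P_K(Ax+Bu)-x^\top P_Kx=2y^\top Ex+y^\top Sy. \tag{2.5}$$
For $K+\Delta\in\mathcal K$, take $y=\Delta x$ and average over a random $x$ with second moment $\Sigma_{K+\Delta}$. By (2.1), the last two terms on the left have combined mean $-\operatorname{Tr}(P_KW)$. Hence
$$C(K+\Delta)-C(K)=\operatorname{Tr}\big[\Sigma_{K+\Delta}(2\Delta^\top E+\Delta^\top S\Delta)\big]. \tag{2.6}$$
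Letting $\Delta\to0$ gives $\nabla C(K)=2E\Sigma_K$, so $\|\nabla C(K)\|_F\ge2\lambda_W\|E\|_F$. The right side of (2.5) is at least $-\|Ex\|^2/\lambda_R$. The choice $\Delta=K^\star-K$ therefore yields
$$C(K)-C^\star\le\frac{\|\Sigma_{K^\star}\|\,\|E\|_F^2}{\lambda_R}\le\frac{\|\nabla C(K)\|_F^2}{4\mu}.$$
At $K=K^\star$ the gradient vanishes, so $E=0$ and (2.5) gives (2.4). □

By (2.6) with $E=0$, the minimizer is unique. Thus $K^\star$ is the optimal average-cost controller that appears in [3].

## 3 Comparing the finite-horizon and average-cost problems

We first bound the optimal finite-horizon cost from below. We then compare $C_H$ and $C$ near the sublevel set $\mathcal K_0$.

### 3.1 A lower bound for time-varying policies

**Lemma 3.1.** *For every $H\ge1$,*
$$C_H^\star\ge C^\star-\frac{\kappa C^\star}{H}.$$

*Proof.* Fix a policy with finite cost. Since $Q,R\succ0$, its states and controls are square integrable. Put
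$$c_h:=\mathbb E[x_h^\top Qx_h+u_h^\top Ru_h],\qquad p_h:=\mathbb E[x_h^\top P^\star x_h].$$
The noise $w_h$ is centered and independent of $(x_h,u_h)$, and $\operatorname{Tr}(P^\star W)=C^\star$. So (2.4) and (2.2) give, for $h<H$,
$$c_h-C^\star\ge p_h-p_{h+1},\qquad 0\le p_h\le\kappa c_h .$$
If $c_h\ge C^\star$ for all $h<H$, the policy costs at least $C^\star$. Otherwise, let $t<H$ be the last index with $c_t<C^\star$. Drop the nonnegative terms after $t$ and telescope those before $t$:
$$\sum_{h=0}^{H-1}(c_h-C^\star)\ \ge\ (p_0-p_t)+(c_t-C^\star)\ \ge\ -(\kappa-1)c_t-C^\star\ \ge\ -\kappa C^\star .$$
Divide by $H$ and take the infimum over policies. □

### 3.2 Costs and gradients from a single complex bound

Define
$$\rho:=\frac{1}{4\kappa^{3/2}(1+\|B\|)},\qquad \Lambda:=\|Q\|+\|R\|\Big(1+\sqrt{\kappa\lambda_Q/\lambda_R}\Big)^2,\qquad L:=16\kappa^3\Lambda\operatorname{Tr}(\Sigma_0+W).$$
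Note that $\rho\le1/4$. The formulas for $A_Z$ and $M_Z$ make sense for complex $Z$ and are polynomial in its entries.

**Lemma 3.2.** *Let $K\in\mathcal K_0$, and let $Z\in\mathbb C^{k\times d}$ satisfy $\|Z-K\|_F\le\rho$. Then*
$$\|M_Z\|\le\Lambda,\qquad \|A_Z^j\|\le\sqrt\kappa\,\Big(1-\frac1{4\kappa}\Big)^j\quad(j\ge0).$$
*In particular, every real such $Z$ is stabilizing.*

*Proof.* By (2.2), $\lambda_R\|K\|^2\le\kappa\lambda_Q$. Together with $\|Z\|\le\|K\|+1$, this proves the first bound.

Let $T:=P_K^{1/2}$. By (2.1) and (2.2), we have $\|T\|\|T^{-1}\|\le\sqrt\kappa$ and $A_K^\top P_KA_K\preceq(1-1/\kappa)P_K$. Therefore
$$\|TA_ZT^{-1}\|\le\sqrt{1-1/\kappa}+\sqrt\kappa\,\|B\|\rho\le1-\frac1{2\kappa}+\frac1{4\kappa}.$$
The second bound follows from $A_Z^j=T^{-1}(TA_ZT^{-1})^jT$. □

We use Cauchy's inequality in its basic form: if $\varphi(z)=\sum_n\varphi_nz^n$ is holomorphic with $|\varphi|\le L$ on the disc $|z|<\rho$, then $|\varphi_n|\le L\rho^{-n}$ for all $n$.

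**Lemma 3.3.** *Let $H\ge1$, and let $f$ be any of the three functions $C$, $C_H$ and $H(C_H-C)$. For $K\in\mathcal K_0$ and real $\Delta$ with $\|\Delta\|_F\le\rho/2$,*
$$|f(K)|\le L,\qquad \|\nabla f(K)\|_F\le\frac L\rho, \tag{3.1}$$
$$\big|f(K+\Delta)-f(K)-\langle\nabla f(K),\Delta\rangle\big|\le\frac{2L}{\rho^2}\|\Delta\|_F^2. \tag{3.2}$$

*Proof.* Consider the polynomials
$$a_j(Z):=\operatorname{Tr}\big[(A_Z^j)^\top M_ZA_Z^j\,\Sigma_0\big],\qquad b_j(Z):=\operatorname{Tr}\big[(A_Z^j)^\top M_ZA_Z^j\,W\big].$$
Under a simple policy, stage $h$ has expected cost $a_h+\sum_{j<h}b_j$. Hence, on $\mathcal K$,
$$C=\sum_{j\ge0}b_j,\qquad C_H=\sum_{j<H}\frac{a_j+(H-1-j)b_j}{H},\qquad H(C_H-C)=\sum_{j<H}a_j-\sum_{j\ge0}\min\{j+1,H\}\,b_j .$$
In each expression, the coefficients of $a_j$ and $b_j$ have modulus at most $j+1$. Recall that $|\operatorname{Tr}(XY)|\le\|X\|\operatorname{Tr}Y$ for $Y\succeq0$. By Lemma 3.2, on the complex ball $\|Z-K\|_F\le\rho$ each series is therefore dominated term by term by
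$$\kappa\Lambda\operatorname{Tr}(\Sigma_0+W)\sum_{j\ge0}(j+1)\Big(1-\frac1{4\kappa}\Big)^{j}=L .$$

So for real $V$ with $\|V\|_F=1$, the series for $\varphi(z):=f(K+zV)$ converges uniformly on $|z|<\rho$ to a holomorphic function bounded by $L$. Cauchy's inequality gives $|\varphi_n|\le L\rho^{-n}$. Since $\varphi_0=f(K)$ and $\varphi_1=\langle\nabla f(K),V\rangle$, this proves (3.1). For $\Delta=tV$ with $0\le t\le\rho/2$, the left side of (3.2) is at most $\sum_{n\ge2}L(t/\rho)^n\le2Lt^2/\rho^2$. □

## 4 Convergence of Simple Policy Gradient

Both theorems follow from one statement about inexact gradient steps, in the spirit of [2, Theorem 2]. For a step size $\eta$, let $\gamma:=\eta\mu$, which is the rate in [3]. Set
$$\eta_0:=\frac{\rho^2}{4L},\qquad e_0:=2\sqrt{\mu C_0},\qquad L_2:=L+\kappa C_0 .$$
Since $\Sigma_{K^\star}\succeq W$, we have $\mu\le\lambda_W\lambda_R\le L$. Also $C_0\le L$ by (3.1). Consequently,
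$$e_0\le2L\le L/\rho,\qquad\text{and}\qquad 0<2\gamma<1\quad\text{for }0<\eta\le\eta_0. \tag{4.1}$$

We call a quantity *polynomially bounded* if it is at most a fixed polynomial in
$$C_0,\ \|B\|,\ \|Q\|,\ \|R\|,\ \operatorname{Tr}\Sigma_0,\ \operatorname{Tr}W,\ \lambda_Q^{-1},\ \lambda_R^{-1},\ \lambda_W^{-1}.$$
By their definitions and (4.1), $\kappa,\rho^{-1},\Lambda,L,\eta_0^{-1},e_0$ and $L_2$ have this property. So do $\mu^{-1}$ and $e_0^{-1}$, because $\lambda_Q\|\Sigma_{K^\star}\|\le C^\star\le C_0$ implies $\mu C_0\ge\lambda_Q\lambda_R\lambda_W^2$.

**Lemma 4.1 (Inexact descent).** *Let $0<\eta\le\eta_0$ and $0\le e\le e_0$. For $n<N$, suppose that $K_{n+1}=K_n-\eta G_n$, where $\|G_n-\nabla C(K_n)\|_F\le e$ whenever $K_n\in\mathcal K_0$. Then $K_0,\dots,K_N\in\mathcal K_0$ and, for every $H\ge1$,*
$$C_H(K_N)-C_H^\star\le(1-2\gamma)^N(C_0-C^\star)+\frac{e^2}{4\mu}+\frac{L_2}{H}.$$

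*Proof.* We show by induction that $K_n\in\mathcal K$ and
$$C(K_n)-C^\star-\frac{e^2}{4\mu}\le(1-2\gamma)^n(C_0-C^\star). \tag{4.2}$$
Since $e^2/(4\mu)\le C_0$, this implies $K_n\in\mathcal K_0$. The case $n=0$ is clear.

Assume the claim for some $n<N$, and put $g:=\nabla C(K_n)$. By (3.1) and (4.1), $\|G_n\|_F\le2L/\rho$, so $\|\eta G_n\|_F\le\rho/2$. Thus $K_{n+1}\in\mathcal K$ by Lemma 3.2. Apply (3.2) with $2L\eta/\rho^2\le1/2$, and then (2.3):
$$\begin{aligned}
C(K_{n+1})-C(K_n)&\le-\eta\langle g,G_n\rangle+\frac\eta2\|G_n\|_F^2\\
&=\frac\eta2\big(\|G_n-g\|_F^2-\|g\|_F^2\big)\\
&\le-2\gamma\Big(C(K_n)-C^\star-\frac{e^2}{4\mu}\Big).
\end{aligned}$$
This gives (4.2) for $n+1$.

Finally, (3.1) with $f=H(C_H-C)$ gives $C_H(K_N)\le C(K_N)+L/H$, and Lemma 3.1 gives $C_H^\star\ge C^\star-\kappa C_0/H$. Combine these with (4.2) for $n=N$. □

### 4.1 Known-model case

With a known model, the method uses the exact finite-horizon gradient.

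**Algorithm 1** ([3, Algorithm 1]). Starting from $K_0$, set $K_{n+1}=K_n-\eta\nabla C_H(K_n)$ for $n=0,\dots,N-1$.

**Theorem 4.2.** *Under Assumption 2.1, let*
$$H_0:=\frac{L}{\rho e_0},\qquad L_1:=\frac{L^2}{4\mu\rho^2}.$$
*If $0<\eta\le\eta_0$ and $H\ge H_0$, then all iterates of Algorithm 1 are stabilizing and, for every $N\ge0$,*
$$C_H(K_N)-C_H^\star\le(1-2\gamma)^N\big(C_0-C(K^\star)\big)+\frac{L_1}{H^2}+\frac{L_2}{H},\qquad \gamma=\eta\,\frac{\lambda_W^2\lambda_R}{\|\Sigma_{K^\star}\|}.$$
*The constants $\eta_0^{-1},H_0,L_1,L_2$ are polynomially bounded and do not depend on $H$ or $N$.*

*Proof.* By (3.1) with $f=H(C_H-C)$,
$$\|\nabla C_H(K)-\nabla C(K)\|_F\le\frac{L}{\rho H},\qquad K\in\mathcal K_0. \tag{4.3}$$
Apply Lemma 4.1 with $e=L/(\rho H)\le e_0$. □

Since $0<1-2\gamma<1-\gamma$, Theorem 4.2 implies [3, Theorem 4.1].

### 4.2 Unknown-model case

Without a model, the gradient is replaced by a one-point estimator of the type studied in [6, 9]. Let $D:=kd$.

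**Algorithm 2** ([3, Algorithms 2 and 3]). Starting from $K_0$, repeat the following for $n=0,\dots,N-1$.

1. Draw $U_1,\dots,U_m$ uniformly from the sphere $\{U\in\mathbb R^{k\times d}:\|U\|_F=r\}$.
2. For each $i$, run one trajectory under the simple policy $K_n+U_i$ and record its cost $\widehat C_i:=\frac1H\sum_{h<H}(x_h^\top Qx_h+u_h^\top Ru_h)$.
3. Set $\widehat\nabla(K_n):=\frac{D}{mr^2}\sum_{i=1}^m\widehat C_iU_i$ and $K_{n+1}=K_n-\eta\widehat\nabla(K_n)$.

The sampling hypothesis is that of [3, Assumption 4.1].

**Assumption 4.1.** *All perturbations, initial states and noises used by Algorithm 2 are mutually independent. Moreover, $x_0=\bar x_0+\widetilde W_0z_0$ and $w_h=\widetilde Wv_h$, with $\bar x_0,\widetilde W_0,\widetilde W$ deterministic. The vectors $z_0,v_h\in\mathbb R^d$ have independent centered sub-Gaussian coordinates, with parameters $\sigma_0^2$ and $\sigma_w^2$ respectively.*

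Here a variable $\xi$ has parameter $\sigma^2$ if $\mathbb E\exp(t\xi)\le\exp(\sigma^2t^2/2)$ for all real $t$. Put
$$s:=2\|\bar x_0\|+2d\sigma_0\|\widetilde W_0\|+2d\sigma_w\|\widetilde W\|,\qquad \nu:=16\kappa^3\Lambda s^2,\qquad L_{\rm mf}:=\frac1{4\mu}.$$

**Theorem 4.3.** *Under Assumptions 2.1 and 4.1, let $N\ge1$, $0<\zeta\le e_0/2$, $0<\epsilon\le L_{\rm mf}e_0^2$ and $0<\delta<1$. Suppose that $0<\eta\le\eta_0$ and*
$$0<r\le\frac{\rho^2\sqrt{\mu\epsilon}}{4DL},\qquad H\ge\max\Big\{\frac{2L}{\rho\sqrt{\mu\epsilon}},\frac{2L_2}{\epsilon}\Big\},\qquad m\ge\Big(\frac{16D^2\nu^2}{r^2\zeta^2}+\frac{4D\nu}{r\zeta}\Big)\log\frac{2N}{\delta}.$$
*Then, with probability at least $1-\delta$, all iterates of Algorithm 2 are stabilizing and*
$$C_H(K_N)-C_H^\star\le(1-2\gamma)^N\big(C_0-C(K^\star)\big)+2L_{\rm mf}\zeta^2+\epsilon .$$

*Proof.* The condition on $\epsilon$ and (4.1) give $\sqrt{\mu\epsilon}\le e_0/2\le L$. Hence $r\le\rho/2$ and $e:=\zeta+\sqrt{\mu\epsilon}\le e_0$.

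Condition on the iterations before the $n$th. If $K_n\in\mathcal K_0$, then Lemma A.1 and (4.3) show that
$$\|\widehat\nabla(K_n)-\nabla C(K_n)\|_F\le\zeta+\frac{2DLr}{\rho^2}+\frac{L}{\rho H}\le e,$$
except with conditional probability at most $\delta/N$. By a union bound, the hypothesis of Lemma 4.1 holds with probability at least $1-\delta$. That lemma gives the result, because $e^2/(4\mu)\le2L_{\rm mf}\zeta^2+\epsilon/2$ and $L_2/H\le\epsilon/2$. □

The thresholds for $r^{-1}$, $H$ and $m$ are polynomial in the system and noise parameters and in the relevant quantities among $\epsilon^{-1},\zeta^{-1},r^{-1}$. The dependence on $N/\delta$ is logarithmic. Thus Theorem 4.3 implies [3, Theorem 4.3], with $\eta_0^{\rm mf}=\eta_0$.

**Remark 4.4 (Comparison with the original proof).** Lemma 3.1 replaces the appeal to Riccati convergence in [3, Lemma 3.1]. It also gives an explicit constant, whereas the constant taken there from [8] is not computed. Lemma 3.3 replaces the cost comparison [3, Lemma 3.2], the gradient comparison [3, Lemma 3.3], the covariance perturbation step in [3, Lemma B.3], and all of [3, Appendix C].

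Our thresholds differ from those in [3], and we do not claim that they are numerically better. Also, the auxiliary result [3, Lemma 3.1] allows semidefinite $Q$ and $W$. Ours uses their positive definiteness, which both convergence theorems of [3] assume.

## 5 Conclusion

The convergence of simple policy gradient follows from a completion of squares, a stopped telescoping sum, and one geometric series evaluated at complex feedback matrices. Gradient domination and the lower bound use the optimal-control structure. The remaining deterministic estimates use only the polynomial form of the stage costs and the geometric decay of the closed loop, so the same method may apply to other parameterizations of linear controllers.

## A Error of the rollout estimator

We use Bernstein's inequality for random vectors ([14]; see also [18, Theorem 3.3.4]). Let $X_1,\dots,X_m$ be i.i.d. centered random vectors in a Euclidean space, and suppose that $\mathbb E\|X_1\|^p\le\frac12p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. Then, for $\zeta>0$,
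$$\mathbb P\Big(\Big\|\frac1m\sum_{i=1}^mX_i\Big\|>\zeta\Big)\le2\exp\Big(-\frac{m\zeta^2}{2\sigma^2+2b\zeta}\Big). \tag{A.1}$$

**Lemma A.1.** *Under Assumptions 2.1 and 4.1, let $K\in\mathcal K_0$, $0<r\le\rho/2$ and $\beta:=D\nu/r$. For all $H\ge1$ and $\zeta>0$,*
$$\mathbb P\Big(\|\widehat\nabla(K)-\nabla C_H(K)\|_F>\zeta+\frac{2DLr}{\rho^2}\Big)\le2\exp\Big(-\frac{m\zeta^2}{16\beta^2+4\beta\zeta}\Big).$$

*Proof.* The estimator is the mean of $m$ independent copies of $Y:=Dr^{-2}\widehat C\,U$, where $\mathbb E[\widehat C\mid U]=C_H(K+U)$.

We first bound its bias. By symmetry of the sphere, $\mathbb EU=0$ and $\mathbb E[\langle g,U\rangle U]=r^2g/D$ for every fixed $g$. Hence
$$\mathbb EY-\nabla C_H(K)=\frac{D}{r^2}\,\mathbb E\Big[\big(C_H(K+U)-C_H(K)-\langle\nabla C_H(K),U\rangle\big)U\Big].$$
By (3.2), the right side has Frobenius norm at most $2DLr/\rho^2$.

To bound the fluctuations, we use the Orlicz norm
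$$\|X\|_{\psi_2}:=\inf\{t>0:\mathbb E\exp(\|X\|^2/t^2)\le2\}.$$
A sub-Gaussian variable $\xi$ with parameter $\sigma^2>0$ has $\|\xi\|_{\psi_2}\le2\sigma$. Indeed, for an independent standard normal variable $\chi$,
$$\mathbb E\exp\Big(\frac{\xi^2}{4\sigma^2}\Big)=\mathbb E\exp\Big(\frac{\chi\xi}{\sqrt2\,\sigma}\Big)\le\mathbb E\exp\Big(\frac{\chi^2}{4}\Big)=\sqrt2 .$$
By the triangle inequality, $\|x_0\|_{\psi_2}$ and $\|w_h\|_{\psi_2}$ are thus at most $s$.

Now condition on $U$ and put $Z:=K+U$. Since $x_h=A_Z^hx_0+\sum_{j<h}A_Z^jw_{h-1-j}$, the triangle inequality and Lemma 3.2 give
$$\|x_h\|_{\psi_2}\le s\sum_{j\ge0}\|A_Z^j\|\le4\kappa^{3/2}s .$$
The same lemma gives $0\le\widehat C\le\frac\Lambda H\sum_{h<H}\|x_h\|^2$. By convexity of the exponential, followed by averaging over $U$,
$$\mathbb E\exp\big(\|Y\|_F/\beta\big)=\mathbb E\exp\big(\widehat C/\nu\big)\le\frac1H\sum_{h<H}\mathbb E\exp\Big(\frac{\|x_h\|^2}{16\kappa^3s^2}\Big)\le2 .$$
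Since $1+t^p/p!\le\exp(t)$ for $t\ge0$, we obtain $\mathbb E\|Y\|_F^p\le p!\,\beta^p$. Therefore $\mathbb E\|Y-\mathbb EY\|_F^p\le p!\,(2\beta)^p$ for all integers $p\ge2$. Apply (A.1) with $\sigma^2=8\beta^2$ and $b=2\beta$, and add the bias. □
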